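# The minimal client size in private federated sliced inverse regression with an ill-conditioned covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of sliced inverse regression (SIR) does not depend on the covariance of its $p$ predictors. We determine when this property survives if $N$ records are split among clients, each sending one $(\varepsilon,\delta)$-differentially private message. Our model has Gaussian inactive predictors and includes Gaussian discriminant analysis. We take $1/N\le\varepsilon\le1$, $\delta$ polynomially small, $p$ at least polylogarithmic in $N$, and condition numbers up to a large fixed power of $Np$.

Up to logarithmic factors, a client must hold $\min\{p/\varepsilon,p^2\}$ records to be useful. Smaller clients fail collectively, even when each could solve the problem alone without privacy. For $\varepsilon\ge1/p$, the minimax risk is $\min\{1,\,p/\sum_k\min(n_k,n_k^2\varepsilon^2/p)\}$, where the sum runs only over clients above the threshold. This holds up to logarithms in the rate and the threshold, and is attained with Gaussian noise shaped by the data. For quasi-polynomial condition numbers, clients below the threshold still fail after any fixed number of rounds. Finally, if clients hold fewer than about $p^2$ records, Gaussian noise with a fixed covariance requires $N\gtrsim p/\varepsilon^2$, whatever statistic is perturbed.

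## 1. Introduction

Sufficient dimension reduction looks for a few linear combinations of predictors $X\in\mathbb R^p$ that carry all the information about a response $Y$. Its basic tool is sliced inverse regression (SIR; Li, 1991), which reduces to linear discriminant analysis for a categorical response. SIR is affine invariant, so an analyst need not worry about units or near-collinearity among the predictors.

He, Zhang and Chen (2023) proposed a federated version, FSIR, in which $K$ clients each send one perturbed summary to an untrusted server. Two features of their proposal are unusual. Clients whose sample size is below a multiple of roughly $\sqrt p/\varepsilon$ are told to send nothing. The others use a *vectorized Gaussian mechanism*, whose noise covariance is computed from the local data.

Later minimax theory suggests that neither feature is needed. For federated regression and M-estimation, Li, Tian, Feng and Yu (2024) and Auddy, Peng and Paul (2026) obtain, up to logarithms, the rate

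$$
\frac{p}{\sum_{k=1}^K\min(n_k,\ n_k^2\varepsilon^2/p)}, \tag{1}
$$

where $n_k$ is the size of client $k$. Isotropic noise attains it, and small clients can compensate for their size by their number. These results concern well-conditioned designs, as does the theory of centrally private SIR (Xia, Zhang and Cai, 2024). We show that the picture changes once a private method is asked to keep the affine invariance of SIR.

**Example 1 (Many clients, no information).** Consider two Gaussian classes at a fixed Mahalanobis distance. Let $\varepsilon=p^{-1/2}$ and $\delta=(Np)^{-10}$, where $N$ is the total sample size. Suppose that $K=p^{100}$ clients hold $p^{5/4}$ records each. Without privacy, every client can estimate the discriminant direction consistently. Formula (1) suggests that about $p^{1/2}$ private messages should also suffice.

Now let the covariance be unknown, with condition number at most $p^C$ for a large constant $C$. By Theorem 3, no one-shot private protocol is uniformly consistent. By Theorem 1, one additional client with $p^{8/5}$ records restores consistency, through an estimator that ignores all the others.

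Our contributions are as follows. They concern the model of Section 2, with polynomially small $\delta$ and with $p$ at least polylogarithmic in $N$. The lower bounds also need a Gaussian component in one active predictor, which discriminant analysis provides.

First, we identify the minimal client size for polynomial condition numbers. Up to logarithms, it is

$$
n_*=\min\{p/\varepsilon,\ p^2\}.
$$

Clients below this size can be deleted from the sum in (1), and the result is still a lower bound for every one-shot protocol. Two algorithms show that both terms in $n_*$ are needed. The one for $p/\varepsilon$ builds on covariance-shaped noise (Brown et al., 2021, 2024) and matches the lower bound, up to logarithms, when $\varepsilon\ge1/p$. The lower bound is the main new result.

Second, for quasi-polynomial condition numbers, no fixed number of rounds helps when all clients are below the threshold. This holds even if they reuse their records.

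Interaction is known to be necessary for several locally private learning problems (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020). Those results have one record per client, and norm-bounded least squares is a standard example that needs no interaction (Smith, Thakurta and Upadhyay, 2017). Chen et al. (2025) handle ill-conditioned private regression by iterative preconditioning, and Auddy, Cai and Chakraborty (2026) study interaction for vertically partitioned data. Our obstruction arises in Gaussian least squares and, for small $\varepsilon$, persists when each client holds far more than $p$ records. We know of no earlier result of this kind.

Third, shaping the noise can save a polynomial factor. Suppose that each client adds Gaussian noise of fixed covariance to an arbitrary statistic, and that clients hold fewer than about $p^2$ records. For polynomial condition numbers, $N\gtrsim p/\varepsilon^2$ records are then necessary. With shaped noise, one client with about $p/\varepsilon$ records is enough.

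All three lower bounds follow from one inequality, Proposition 1. Roughly, a message computed from $n\ge p$ records either reveals about $p^2/n$ nats about those particular records, or says almost nothing about the parameter at the scale of interest.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $P_S$ for orthogonal projection onto $S$, and $\mathbf e_j$ for a coordinate vector. Total variation distance is $\mathrm{TV}$. We put $N=\sum_kn_k$ and $\ell=\log(Np)$, with $N,p\ge2$. Constants $c,C$ may change between lines and depend only on the quantities declared fixed in Section 2.

## 2. Problem Formulation

### 2.1 Preliminaries

Let $Y\in\{1,\dots,H\}$ be the sliced response, and assume

$$
X=A\begin{pmatrix}U\\V\end{pmatrix},\qquad V\sim N(0,I_{p-d})\text{ independent of }(U,Y). \tag{2}
$$

Here $A$ is an unknown invertible matrix, and $U\in\mathbb R^d$ is sub-Gaussian with mean zero and identity covariance. The law of $(U,Y)$ is fixed, and so are $d$ and $H$. We impose the usual coverage condition: the vectors $E\{U1(Y=h)\}$ span $\mathbb R^d$.

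With $\Sigma=AA^\top$ and $m_h=E\{X1(Y=h)\}$, the target is

$$
\mathcal S_{Y|X}=\Sigma^{-1}\operatorname{span}(m_1,\dots,m_H).
$$

It consists of the vectors $b$ for which $b^\top X$ is a linear function of $U$.

Fix slice scores $\psi(Y)\in[-1,1]^d$ such that $\Psi=E\{U\psi(Y)^\top\}$ is invertible. By coverage, almost every choice of scores works. When $H=d+1$, the indicators of any $d$ slices work. The least squares coefficients $\beta=\Sigma^{-1}E\{X\psi(Y)^\top\}$ then form a basis of $\mathcal S_{Y|X}$.

For a $d$-dimensional estimate $\widehat{\mathcal S}$, the loss is

$$
\mathcal L=\tfrac12\big\|P_{\Sigma^{1/2}\widehat{\mathcal S}}-P_{\Sigma^{1/2}\mathcal S_{Y|X}}\big\|_F^2 .
$$

This is the sum of the squared sines of the angles between the estimated and true reductions in $L^2(P)$. Thus $1-\mathcal L/d$ is the affine-invariant squared trace correlation used by Li (1991).

A mechanism is $(\varepsilon,\delta)$-differentially private if replacing one record changes the probability of any output event by at most a factor $e^\varepsilon$, plus $\delta$ (Dwork et al., 2006). The privacy theorem of He, Zhang and Chen treats the noise covariance as given. We therefore use the following result, which accounts for its dependence on the data.

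**Lemma 1** (Brown et al., 2024, Section 1.1). *Let $0<\delta_0\le1/20$, $R_0>0$ and $0<L_0\le c/\log^2(1/\delta_0)$. There is a polynomial-time $(1/2,\delta_0)$-differentially private algorithm on regression data $(\mathbf X,\mathbf y)$ with the following property. Suppose that $\mathbf X^\top\mathbf X$ is invertible, all leverages are at most $L_0$, and all least squares residuals are at most $R_0$ in absolute value. Then the output has law*

$$
N\{\widehat\beta_{\rm ols},\ s_0^2(\mathbf X^\top\mathbf X)^{-1}\},
$$

*where $s_0^2\le CL_0R_0^2\log(1/\delta_0)$ does not depend on the data.*

### 2.2 Estimating the subspace in a federated paradigm

Client $k$ holds $n_k\ge1$ independent records from (2). In each of $R$ rounds, every client sends a message in a standard Borel space. It may depend on the client's records and private randomness, a shared random seed, and all messages from earlier rounds. A protocol is *private* if, for every value of the seed, the whole transcript is an $(\varepsilon,\delta)$-differentially private function of the $N$ records. It is *one-shot* if $R=1$.

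Throughout, we assume

$$
1/N\le\varepsilon\le1,\qquad \delta=(Np)^{-\gamma}\quad\text{for a fixed }\gamma\ge10. \tag{3}
$$

Let $\mathfrak M_R(\kappa)$ be the minimax value of $E\mathcal L$ over private $R$-round protocols and all $A$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The effective sample size of the clients of size at least $t$ is

$$
N_{\rm eff}(t)=\sum_{k:\,n_k\ge t}\nu_k,\qquad \nu_k=\min(n_k,\ n_k^2\varepsilon^2/p).
$$

## 3. Estimation with differential privacy

### 3.1 Clients with about $p/\varepsilon$ records: shaped noise

One call to Lemma 1 needs about $p$ records at a constant privacy level. Subsampling makes this call affordable once $n_k$ exceeds about $p/\varepsilon$. Larger clients average several calls.

> **Algorithm 1.** For large constants $C_1\gg C_2$, set $m=\lceil C_1p\ell^2\rceil$, $L_0=C_2p/m$, $R_0=C_2\sqrt\ell$ and $\delta_0=\delta/(2N^2)$.
>
> **Client $k$:**
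> 1. Compute $J_k=\lfloor n_k^2\varepsilon^2/\{16dm^2\log(2/\delta)\}\rfloor$. If $J_k=0$, send nothing.
> 2. For each $j\le d$, repeat the following $J_k$ times independently. Draw $m$ records without replacement and apply Lemma 1 with response $\psi_j(Y)$. Count a failed call as the zero vector.
> 3. Send the $p\times d$ matrix whose $j$th column is the average of these outputs.
>
> **Server:** Average the received matrices with weights proportional to $\nu_k$. Return the column space, or an arbitrary $d$-dimensional subspace if the rank is below $d$.

**Theorem 1.** *Suppose $p\ge\ell$. Algorithm 1 is a private one-shot protocol, and for every invertible $A$,*

$$
E\mathcal L\le\frac{C\ell^3\,p}{N_{\rm eff}(Cp\ell^{5/2}/\varepsilon)} .
$$

**Remark 1.** The number of clients is not limited by local bias. Local least squares is biased under (2), but by symmetry its bias lies inside $\mathcal S_{Y|X}$.

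### 3.2 Clients with about $p^2$ records: a collaborative vote

Clients with about $p^2$ records can agree on exactly the same estimate without communicating. They can then transmit it one bit at a time, however small $\varepsilon$ is. This use of correlated sampling follows Ghazi, Kumar and Manurangsi (2021) and Bun et al. (2023).

> **Algorithm 2.** Fix an accuracy $a\in(0,1/2)$.
>
> **Each client with at least $p^2/a^3$ records:**
> 1. From $\lceil p^2/a^3\rceil$ records, compute the second moment matrix $\widehat\Sigma$ and the least squares estimate $\widehat\beta$.
> 2. Form the law with independent columns $N(\widehat\beta_j,a\widehat\Sigma^{-1}/p)$, rounded to a common finite grid. Draw from it by correlated sampling with the shared seed.
> 3. Send one assigned bit of the draw by $\varepsilon$-randomized response. The bits are assigned evenly among clients.
>
> **Server:** Recover each bit by majority vote and return the column space.

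**Theorem 2.** *Suppose that at least $Cp\varepsilon^{-2}\log^2(p\kappa/a)$ clients hold at least $p^2/a^3$ records each. With the grid specified in the proof, Algorithm 2 is $(\varepsilon,0)$-differentially private and has $E\mathcal L\le Ca$ whenever $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.*

## 4. Theoretical analysis

The lower bounds hold even when the law of $(U,Y)$ is known. They use the following conditions.

**Condition 1.** For some $\sigma>0$, one can write $U_1=U_1^\circ+\sigma\zeta$, where $\zeta\sim N(0,1)$ is independent of $(U_1^\circ,U_2,\dots,U_d,Y)$.

**Condition 2.** For a sufficiently large constant $C_*$, we have $p\ge C_*\ell^5$ and $\kappa\ge(Np)^{C_*}$.

Condition 1 holds in Gaussian discriminant analysis with a common covariance. It also holds for Gaussian $X$ when $Y$ is obtained by slicing $g(U_1+\text{Gaussian noise},U_2,\dots,U_d)$.

**Theorem 3.** *Under Conditions 1 and 2,*

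$$
\mathfrak M_1(\kappa)\ \ge\ c\min\Big\{1,\ \frac{p}{N_{\rm eff}(c\,n_*/\ell^5)}\Big\}.
$$

*In particular, the risk is bounded away from zero if every client has fewer than $c\,n_*/\ell^5$ records.*

For $\varepsilon\ge1/p$, Theorems 1 and 3 agree up to powers of $\ell$ in the rate and the threshold. For $\varepsilon<1/p$, Theorem 2 shows that the threshold $p^2$ is correct up to logarithms.

The next theorem allows interaction.

**Theorem 4.** *Fix $R\ge1$, and assume Condition 1 and $\gamma\ge R+4$. There is a constant $C_R$ such that $\mathfrak M_R(\kappa)\ge c$ whenever*

$$
p\ge\ell^{C_R},\qquad \kappa\ge\exp(\ell^{C_R}),\qquad \max_kn_k\le n_*/\ell^{C_R}.
$$

We next restrict the form of the noise and leave the statistic arbitrary.

**Theorem 5.** *Assume Conditions 1 and 2. Consider a private one-shot protocol in which client $k$ sends $f_k(D_k)+N(0,\Omega_k)$. Here $f_k$ is any statistic of its data $D_k$, of any finite dimension, and $\Omega_k\succ0$ does not depend on the data. If $\max_kn_k\le cp^2/\ell^5$ and $N\le cp/\varepsilon^2$, then the maximal risk over $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ is at least $c$.*

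For instance, take $K=1$, $\varepsilon=p^{-1/3}$ and $N=p^{3/2}$. Algorithm 1 is then uniformly consistent, and no Gaussian mechanism with fixed covariance is.

We now state the inequality behind these theorems. For a finite-valued message $T$, let $Q(t\mid D)$ be its conditional law given the data and $Q(t)$ its marginal law. The following is a tail form of approximate max-information.

**Definition 1.** The message has *leakage* $(b,\alpha)$, with $b\ge0$, if

$$
P\{Q(T\mid D)>e^bQ(T)\}\le\alpha
$$

for i.i.d. records from any law. A general message has this leakage if every finite-valued function of it does.

**Lemma 2.** *For $\varepsilon\le1$ and any $\tau>0$, an $(\varepsilon,\delta)$-differentially private message based on $n$ records has leakage $(43n\varepsilon^2+\tau+1,\ e^{-\tau}+6n\delta/\varepsilon)$.*

This is a version of a theorem of Rogers et al. (2016). We include a proof for completeness.

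The hard instances are Gaussian regressions. Let $x=(x_0,\dots,x_L)\in\mathbb R^r$, where $x_0\in\mathbb R^{p_0}$ and the other blocks have size $q$. Set

$$
x_0\sim N(0,S_0),\qquad x_j=\sum_{i<j}\Gamma_{ji}x_i+z_j,\qquad y=w^\top x+\zeta, \tag{4}
$$

with independent standard Gaussian $z_1,\dots,z_L,\zeta$. Write $\theta=(\Gamma,w)$, where $\Gamma$ is strictly block lower triangular. For $v\in\mathbb R^{p_0}$, let $\theta+v$ denote the parameter with $v$ added to the first block of $w$. Let $Q_\theta$ be the law of a message under (4).

**Proposition 1.** *Let $\tau$ exceed a sufficiently large absolute constant, and put $L=\lceil3\tau/\log\tau\rceil$. Suppose that $r=p_0+Lq$ satisfies $r\le\tau q$ and $4r\le e^\tau$. There is a prior $\Pi$ on $\theta$, depending only on $(\tau,p_0,q)$ and supported on*

$$
\|(I-\Gamma)^{\pm1}\|\le e^{10\tau},\qquad |w|\le e^{13\tau},
$$

*with the following property. Let $I\preceq S_0\preceq e^\tau I$, $|v|\le1$ and $4r\le n\le e^\tau$. If a message based on at most $n$ records has leakage $(b,\alpha)$ and*

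$$
q^2\ge500\,n\tau^2(b+\tau), \tag{5}
$$

*then*

$$
E_{\theta\sim\Pi}\,\mathrm{TV}(Q_\theta,Q_{\theta+v})\le2\alpha+Ce^{-\tau}.
$$

Ignoring logarithms, $q$ is of order $p$ and $b+\tau$ is of order $n\varepsilon^2+1$. Condition (5) then reads $n^2\varepsilon^2+n\lesssim p^2$, which gives the two terms in $n_*$.

The proof takes a Fourier transform in $w$. Sampling noise erases a frequency unless that frequency is small in the geometry of the design. The chain in (4) makes this an exponentially rare event in $\Gamma$, and hypercontractivity shows that a sample of size $n\ll p^2$ cannot isolate such an event. Letting linear maps act on the frequencies of translations is an idea familiar from the expanders of Margulis (1973).

## 5. Discussion

Affine invariance gives a theoretical basis to two design choices in FSIR: omitting small clients and shaping the noise. The appropriate cutoff is about $\min\{p/\varepsilon,p^2\}$.

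Some restrictions of the kind we impose are unavoidable:

- If $K\delta$ is large, every client can publish its data with probability $\delta$.
- If $N$ exceeds a suitable power of $\kappa p/\varepsilon$, perturbing the moments directly is accurate enough.
- The recursive preconditioner of Kamath et al. (2019) uses only noisy averages, so small clients can run it if $O(\log\kappa)$ rounds are allowed.

We have not optimized constants or logarithmic factors. We have not determined the exact rate for $\varepsilon<1/p$, or how quickly the number of rounds must grow. Theorem 5 separates shaped from fixed noise only when $\varepsilon$ is small, and a separation at constant $\varepsilon$ remains open.

## Supplementary material

### S1. Proof of Proposition 1

We may assume that the message is computed from exactly $n$ records, some of which it ignores. We may also assume that it is finite-valued. Indeed, total variation increases to its full value along a generating sequence of finite partitions.

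We use the following fact twice. Suppose that a block lower triangular matrix $F$ has $J+1$ identity diagonal blocks and $\|F_{ji}\|\le\lambda^{j-i}$, where $\lambda\ge1$. Then

$$
\|F^{\pm1}\|\le2(2\lambda)^J. \tag{S1}
$$

To see this, expand the $(j,i)$ block of the inverse as a sum over at most $2^{j-i}$ chains, each of norm at most $\lambda^{j-i}$. Then sum over the block diagonals.

**Step 1: the prior.** Under $\pi$, let the entries of the matrices $\Gamma_{ji}$ be independent $N\{0,\tau^{6(j-i)}/(9r)\}$. Put

$$
\mathcal G=\{\|\Gamma_{ji}\|\le\tau^{3(j-i)}\text{ for all }i<j\}.
$$

The Gaussian operator norm bound gives $\pi(\mathcal G)\ge1-L^2e^{-r/2}\ge1/2$. Let $\mathcal W=[-e^{12\tau},e^{12\tau}]^r$, and let $\Pi$ be the product of $\pi(\cdot\mid\mathcal G)$ and the uniform law on $\mathcal W$. The stated support bounds follow from (S1) and $r\le e^\tau$.

The matrix $B=\operatorname{diag}(S_0^{-1/2},I)(I-\Gamma)$ satisfies $Bx\sim N(0,I_r)$. Let $\mathbf X$ be the $n\times r$ design matrix. In Steps 2 and 3, $\Gamma$ has the unconditioned law $\pi$.

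**Step 2: a sample cannot isolate slow growth of a frequency.** Fix $\xi\in\mathbb R^r$ with $\xi_0\ne0$, and put $\eta=B\xi$. For $1\le j\le L$, define

$$
\mathcal B_j=\{\Gamma\in\mathcal G:|\eta_j|\le\tau|\eta_{<j}|\},\qquad
\rho=2\exp\Big(-\frac{q^2}{162n\tau^2}\Big).
$$

We claim that every $h\in L^2(\pi)$ vanishing outside $\mathcal B_j$ satisfies

$$
E\,|E(h\mid\mathbf X)|^2\le\rho\,E|h|^2. \tag{S2}
$$

By Jensen's inequality, we may reveal additional variables in the inner conditional expectation. Reveal all block rows of $\Gamma$ except the $j$th, denoted $\Gamma_j$. We may assume that the earlier rows obey the bounds in $\mathcal G$, since otherwise $h=0$.

Let $B_{<j}$ be the leading principal submatrix of $B$ on blocks $0,\dots,j-1$, and set $u=B_{<j}^\top\eta_{<j}/|\eta_{<j}|$. This vector depends only on the earlier rows. It satisfies

$$
u^\top x_{<j}\sim N(0,1),\qquad u^\top\xi_{<j}=|\eta_{<j}|,\qquad |u_i|\le2\tau^{3(j-1-i)}.
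$$

Let $\Delta$ be the covariance of one row of $\Gamma_j$, and put $s^2=e^3\tau^2/q$. Since $L\le\tau$ and $r\le\tau q$,

$$
s^2u^\top\Delta^{-1}u\le 36\,s^2Lr\,\tau^{-6}\le36e^3\tau^{-2}\le1.
$$

Hence $\Delta\succeq s^2uu^\top$. We can therefore write $\Gamma_j=\Gamma_j'+gu^\top$, where $g\sim N(0,s^2I_q)$ is independent of $\Gamma_j'$. Reveal $\Gamma_j'$ as well.

Now $\eta_j=\xi_j-\Gamma_j'\xi_{<j}-|\eta_{<j}|\,g$. As a function of $g$, $h$ is thus supported on a ball of radius $\tau$. Multiplying its volume by the maximal Gaussian density shows that this ball has probability at most

$$
\{e\tau^2/(qs^2)\}^{q/2}=e^{-q}.
$$

The likelihood of $\mathbf X$ depends on $g$ only through the regression of block $j$ on the earlier blocks. Put $W=|\mathbf X_{<j}u|^2$. This is a $\chi^2_n$ variable, independent of $g$ and of the revealed variables. Given $\mathbf X_{<j}$, a sufficient statistic for $g$ is $\widehat g\sim N(g,I_q/W)$. Corresponding coordinates of $g$ and $\widehat g$ have squared correlation $\varrho^2=Ws^2/(1+Ws^2)$.

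Gaussian hypercontractivity (Nelson, 1973) states that $\|E\{h(g)\mid\widehat g\}\|_2\le\|h\|_{1+\varrho^2}$. By Hölder's inequality and the support bound,

$$
\|h\|_{1+\varrho^2}^2\le\|h\|_2^2\exp\Big(-q\,\frac{1-\varrho^2}{1+\varrho^2}\Big)
=\|h\|_2^2\exp\Big(-\frac q{1+2Ws^2}\Big).
$$

Finally, $P(W>4n)\le e^{-n/2}$ and $1+8ns^2\le162n\tau^2/q$. Averaging proves (S2).

**Step 3: an $L^2$ bound.** Define the measures

$$
\mu(d\theta)=1_{\mathcal G}\,\pi(d\Gamma)\frac{dw}{\operatorname{vol}\mathcal W},\qquad
\mathsf m(dD)=\int P_\theta(dD)\,\pi(d\Gamma)\frac{dw}{\operatorname{vol}\mathcal W},
$$

where $w$ ranges over all of $\mathbb R^r$.

By dilating a fixed Schwartz function, choose $\varphi$ with $0\le\widehat\varphi\le1$, with $\widehat\varphi=1$ on $[-e^{-\tau},e^{-\tau}]$, and with $\|\varphi'\|_1\le Ce^{-\tau}$. Write $(\varphi*F)(\theta)=\int\varphi(t)F(\theta-tv)\,dt$.

We claim that, for $f\in L^1(\mathsf m)\cap L^2(\mathsf m)$ and $F(\theta)=E_\theta f$,

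$$
\|F-\varphi*F\|_{L^2(\mu)}^2\le(L+1)\rho\,\|f\|_{L^2(\mathsf m)}^2. \tag{S3}
$$

Write $D=(\widehat w,D^\circ)$, where $\widehat w$ is the least squares estimate and $D^\circ$ consists of $\mathbf X$ and the residual vector. The law of $D^\circ$ does not involve $w$, and $\widehat w\mid D^\circ\sim N\{w,(\mathbf X^\top\mathbf X)^{-1}\}$. Hence $\mathsf m$ is the product of $d\widehat w/\operatorname{vol}\mathcal W$ and the marginal law of $D^\circ$.

Taking Fourier transforms in $w$ and $\widehat w$ gives

$$
\widehat F(\Gamma,\xi)=E\Big[\widehat f(\xi,D^\circ)\exp\{-\tfrac12\xi^\top(\mathbf X^\top\mathbf X)^{-1}\xi\}\ \Big|\ \Gamma\Big].
$$

The multiplier of $F\mapsto F-\varphi*F$ is bounded by one and vanishes when $|\xi_0^\top v|\le e^{-\tau}$. By Plancherel's theorem, it suffices to prove

$$
E\{1_{\mathcal G}|\widehat F|^2\}\le(L+1)\rho\,E|\widehat f|^2\qquad\text{whenever }|\xi_0|\ge e^{-\tau}.
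$$

Given $\mathbf X$, the residuals are independent of $\Gamma$. The adjoint form of (S2) therefore gives $E\{1_{\mathcal B_j}|\widehat F|^2\}\le\rho E|\widehat f|^2$ for each $j$.

On $\mathcal G\setminus\bigcup_j\mathcal B_j$, we have $|\eta|\ge\tau^L|\eta_0|\ge e^{3\tau/2}$. The matrix $\mathbf Z=\mathbf XB^\top$ is standard Gaussian, and

$$
\xi^\top(\mathbf X^\top\mathbf X)^{-1}\xi=\eta^\top(\mathbf Z^\top\mathbf Z)^{-1}\eta\ge\frac{|\eta|^2}{W'},\qquad W'=\frac{|\mathbf Z\eta|^2}{|\eta|^2}\sim\chi_n^2.
$$

For such $\Gamma$, the Cauchy–Schwarz inequality yields

$$
|\widehat F|^2\le\{e^{-e^{3\tau}/(4n)}+e^{-n/2}\}\,E(|\widehat f|^2\mid\Gamma)\le\rho\,E(|\widehat f|^2\mid\Gamma).
$$

Adding the $L+1$ contributions proves (S3).

**Step 4: from $L^2$ to total variation.** For a message value $t$ and a level $a>0$, put

$$
f_{t,a}=1\{Q(t\mid D)>a,\ \widehat w\in\mathcal W\},\qquad F_{t,a}(\theta)=E_\theta f_{t,a},
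$$

$$
\mathcal E_{t,a}=\{\theta\in\mathcal G\times\mathcal W:\ e^bQ_\theta(t)>a\}.
$$

Since $\mathsf m(\widehat w\in\mathcal W)=1$, we have

$$
\sum_t\int\|F_{t,a}\|_{L^1(\mu)}\,da\le\sum_t\int\|f_{t,a}\|^2_{L^2(\mathsf m)}\,da=1,\qquad
\sum_t\int\mu(\mathcal E_{t,a})\,da\le e^b. \tag{S4}
$$

Also,

$$
\mathrm{TV}(Q_\theta,Q_{\theta+v})\le P_\theta(\widehat w\notin\mathcal W)+\sum_t\int\{F_{t,a}(\theta)-F_{t,a}(\theta+v)\}_+\,da.
$$

Integrate this inequality over $\mathcal G\times\mathcal W$ with respect to $\mu$. There are three contributions.

*The boundary term.* For $\Gamma\in\mathcal G$, the law of $\widehat w-w$ does not involve $w$, and

$$
E|\widehat w-w|^2=\frac{\operatorname{tr}(B^\top B)}{n-r-1}\le e^{20\tau}.
$$

The average of $P_\theta(\widehat w\notin\mathcal W)$ is therefore at most $\sqrt r\,e^{10\tau}/(2e^{12\tau})\le e^{-\tau}$.

*Levels with $\theta\notin\mathcal E_{t,a}$.* Bound the integrand by $P_\theta\{Q(t\mid D)>a\}$. For each $\theta$, these levels contribute at most

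$$
\sum_tE_\theta\{Q(t\mid D)-e^bQ_\theta(t)\}_+\le\alpha.
$$

*The remaining levels.* Split $F_{t,a}$ into $\varphi*F_{t,a}$ and the remainder. Translation invariance of $\mu$ and (S3) give

$$
\int_{\mathcal E_{t,a}}|F_{t,a}(\theta)-F_{t,a}(\theta+v)|\,d\mu
\le\|\varphi'\|_1\|F_{t,a}\|_{L^1(\mu)}+2\{(L+1)\rho\,\mu(\mathcal E_{t,a})\}^{1/2}\|f_{t,a}\|_{L^2(\mathsf m)}.
$$

By (S4) and Cauchy–Schwarz, the total over $t$ and $a$ is at most $Ce^{-\tau}+2\{(L+1)\rho e^b\}^{1/2}$. By (5), this is at most $Ce^{-\tau}$.

Dividing by $\mu(\mathcal G\times\mathcal W)\ge1/2$ completes the proof. ∎

### S2. Proof of Lemma 2, and a consequence

Take $T$ finite-valued. Let $Q_i$ be its law given the first $i$ records, and put $r_i=Q_i(T)/Q_{i-1}(T)$. Then $\prod_ir_i=Q(T\mid D)/Q(T)$.

By independence and privacy, $Q_i$ and $Q_{i-1}$ satisfy the $(\varepsilon,\delta)$ inequalities in both directions. Apply them to $S_i^+=\{Q_i>e^{2\varepsilon}Q_{i-1}\}$ and $S_i^-=\{Q_i<e^{-2\varepsilon}Q_{i-1}\}$. This gives

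$$
Q_i(S_i^+)\le2\delta/\varepsilon,\qquad Q_i(S_i^-)\le Q_{i-1}(S_i^-)\le2\delta/\varepsilon.
$$

Hence $Z_i=\log r_i\cdot1(|\log r_i|\le2\varepsilon)$ equals $\log r_i$ for all $i$, except with probability $4n\delta/\varepsilon$.

Let $\mathcal F_i$ be generated by $T$ and the first $i$ records. Given $\mathcal F_{i-1}$, record $i$ has density $r_i$ with respect to its marginal law. Write $E'$ and $P'$ for integration over that marginal law, so that $E'r_i=1$. Since $r\log r\le(r-1)^2+(r-1)$,

$$
E(Z_i\mid\mathcal F_{i-1})\le(e^{2\varepsilon}-1)^2+E'\{(1-r_i)1(|\log r_i|>2\varepsilon)\}\le41\varepsilon^2+b_i,
$$

where $b_i=P'(r_i<e^{-2\varepsilon})$.

We have $Eb_i=EQ_{i-1}(S_i^-)\le2\delta/\varepsilon$. Thus $\sum_ib_i\le1$ except with probability $2n\delta/\varepsilon$. By the Azuma–Hoeffding inequality, except with probability $e^{-\tau}$,

$$
\sum_i\{Z_i-E(Z_i\mid\mathcal F_{i-1})\}\le(8n\varepsilon^2\tau)^{1/2}\le2n\varepsilon^2+\tau.
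$$

Combining the three events proves the lemma. ∎

**Corollary S1.** *In the setting of Proposition 1, suppose $r\le p$ and $e^\tau\ge4Np$. Let $t\ge C\tau^3(p/q)^2$ for a large absolute constant $C$. If $p\ge t$ and $n_k\le n_*/t$, then every $(\varepsilon,\delta)$-differentially private message based on $n_k$ records satisfies*

$$
E_\Pi\mathrm{TV}(Q_\theta,Q_{\theta+v})\le Ce^{-\tau}+12N^2\delta.
$$

*Proof.* Take $n=\max(n_k,4p)$. Both $n$ and $n\,n_k\varepsilon^2$ are at most $4p^2/t$. With $b$ from Lemma 2, it follows that $n(b+\tau)\le C\tau p^2/t$, which implies (5). Finally, $n_k/\varepsilon\le N^2$. ∎

### S3. From regression to SIR

Let $(x,y)$ be a regression record, with $x\in\mathbb R^{p-d}$ centred Gaussian and $y=w^\top x+\zeta$. Draw $(U_1^\circ,U_2,\dots,U_d,Y)$ independently, as in Condition 1, and set

$$
X=(U_1^\circ+\sigma y,\ U_2,\dots,U_d,\ x). \tag{S5}
$$

Then $(X,Y)$ follows (2). Randomized processing of each record separately preserves differential privacy. A private SIR protocol therefore gives a private protocol on regression records.

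In each application below, we reveal nuisance parameters to the estimator. They determine a linear change of coordinates taking $X$ to

$$
\widetilde X=(U_1+\sigma v^\top z_0,\ U_2,\dots,U_d,\ z).
$$

Here $z$ is standard Gaussian and independent of $(U,Y)$, $z_0$ is its first block, and $v$ is unknown with $|v|\le1$. We claim that $\widehat{\mathcal S}$ then yields an estimator $\widehat v$ in the unit ball with

$$
\mathcal L\ge\sigma^2|\widehat v-v|^2/256. \tag{S6}
$$

In the new coordinates, the target is $\mathcal S_v=\operatorname{span}(b_v,\mathbf e_2,\dots,\mathbf e_d)$, where $b_v=(\mathbf e_1,-\sigma v,0)$. Since $\sigma\le1$, the $L^2$ norm of $b^\top\widetilde X$ lies between $|b|/2$ and $2|b|$. Hence $\|P_{\widehat{\mathcal S}}-P_{\mathcal S_v}\|\le4\mathcal L^{1/2}$. On the other hand,

$$
\|P_{\mathcal S_v}-P_{\mathcal S_{v'}}\|=\sin\angle(b_v,b_{v'})\ge\sigma|v-v'|/2.
$$

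Choosing $\widehat v$ to minimize $\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{\widehat v}}\|$ gives (S6).

All priors below are chosen independently of the protocol, so we may fix the shared seed.

### S4. Proof of Theorem 3

Take $\tau=C_0\ell$ for a large absolute constant $C_0\ge4$. Put $r=p-d$, $q=\lfloor r/(2L)\rfloor$, $p_0=r-Lq$ and $S_0=I$. Then $p_0\ge p/4$ and $r\le4Lq\le\tau q$.

Draw $\theta\sim\Pi$. Independently, draw the coordinates of $v$ from the cosine-squared density on $[-p_0^{-1/2},p_0^{-1/2}]$. Generate records from $\theta+v$ and apply (S5). The resulting matrix $A$ has $\|A^{\pm1}\|\le e^{24\tau}$, so it belongs to the class under Condition 2. Reveal $\theta$.

Call a client small if $n_k<c\,n_*/\ell^5$. Corollary S1 applies to such clients with $t=C\tau^5$. Replace their messages by messages generated under $\theta$, which carry no information about $v$. This changes the joint law by at most

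$$
N(Ce^{-\tau}+12N^2\delta)\le C(Np)^{-3}
$$

in total variation. It changes $E|\widehat v-v|^2$ by at most four times this amount.

For the other clients we use the tracing bound on Fisher information, following Cai, Wang and Zhang (2021) and Cai, Chakraborty and Vuursteen (2024). Fix $(\theta,v)$ and a client with $n$ records and message $T$. The score of record $i$ for $v$ is $s_i=\zeta_ix_{0,i}$, which has identity covariance. Put

$$
G(T)=E\Big(\sum_is_i\,\Big|\,T\Big),\qquad \mathcal I=E|G(T)|^2.
$$

Then $\mathcal I\le np$ and $\mathcal I=\sum_iE\langle s_i,G(T)\rangle$.

Let $T'$ be the message after record $i$ is replaced by an independent copy. The laws of $Z=\langle s_i,G(T)\rangle$ and $Z'=\langle s_i,G(T')\rangle$ satisfy the $(\varepsilon,\delta)$ inequalities. Moreover, $EZ'=0$ and $EZ'^2=\mathcal I$. Both variables have $L^2$ norm at most $3np$, because $E|s_i|^4\le9p^2$.

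Integrate the tail inequalities, using $\int_0^\infty\min(\delta,a^2/t^2)\,dt=2a\sqrt\delta$. This gives

$$
EZ\le(e^\varepsilon-1)E|Z'|+12np\sqrt\delta.
$$

Hence $\mathcal I\le2n\varepsilon\sqrt{\mathcal I}+12n^2p\sqrt\delta$, and (3) implies $\mathcal I\le Cn^2\varepsilon^2$. Client $k$ therefore has $\mathcal I\le Cp\nu_k$.

The Fisher information of the prior on $v$ has trace at most $10p_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $p_0^2$ divided by the sum of the information traces. Therefore

$$
E|\widehat v-v|^2\ge\frac{p_0^2}{Cp\,N_{\rm eff}(c\,n_*/\ell^5)+10p_0^2}-C(Np)^{-3}.
$$

The first term is at least $c/N$, so it dominates the second under Condition 2. Applying (S6) finishes the proof. ∎

### S5. Proof of Theorem 4

We use a round elimination argument, with one random mask for each round. Put

$$
\tau_R=C_0(R+4)\ell,\qquad \tau_{i-1}=\tau_i^4\quad(1\le i\le R),\qquad q=\lfloor(p-d)/\tau_0\rfloor.
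$$

For $C_R$ large, the size conditions of Corollary S1 hold for every client and every $\tau\in\{\tau_1,\dots,\tau_R\}$, with $t=C\tau_0^5$.

**Masks.** Call a vector $x=Az$ *$\tau$-admissible* if $z$ is standard Gaussian and:

- $A$ is block lower triangular with $J+1$ identity diagonal blocks of size $q$, where $1\le J\le\tau/2$;
- $\|A^{\pm1}\|\le e^{\tau/4}$.

Form $x^+$ by inserting $L=\lceil3\tau/\log\tau\rceil$ independent standard Gaussian blocks before each of $x_1,\dots,x_J$. The *masked vector* is $Fx^+$. Here $F$ is block lower triangular with identity diagonal blocks. The entries of its block $(j,i)$, $i<j$, are independent and uniform on $[-\vartheta^{j-i},\vartheta^{j-i}]$, with $\vartheta=e^{28\tau}$. The same $F$ is used for all records.

All vectors below have dimension at most $p$. By (S1), $\|F^{\pm1}\|\le e^{30\tau^3}$, so the masked vector is $\tau^4$-admissible.

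The law of $F$ is nearly invariant under right multiplication, as in the usual construction of Følner sets. Let $g$ be block lower triangular with identity diagonal blocks and $\|g\|\le e^{24\tau}$. The map $F\mapsto Fg$ preserves volume. It moves each entry of block $(j,i)$ by at most $p\|g\|\vartheta^{j-i-1}$. Hence

$$
\mathrm{TV}\{\operatorname{law}(Fg),\operatorname{law}(F)\}\le p^3\|g\|/\vartheta\le e^{-\tau}. \tag{S7}
$$

**Lemma S2.** *Let $\tau\in\{\tau_1,\dots,\tau_R\}$. Let $x$ be $\tau$-admissible, and let $z$ be standard Gaussian of the same dimension. Consider an $(\varepsilon,\delta)$-differentially private message based on $n_k$ records, whose kernel does not depend on $F$. Averaged over $F$, the total variation between its laws on records $Fx^+$ and on records $Fz^+$ is at most*

$$
\Delta_*=Cp(e^{-\tau_R}+N^2\delta).
$$

*Proof.* Write $x=Gx+z$, where $G=I-A^{-1}$. Set the rows of $G$ to zero one at a time, from last to first. It suffices to bound each of these at most $p$ steps.

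Consider the step that removes a row in block $j$. The vector $a=e^{\tau/4}x_{<j}$ still has its original law, so its covariance lies between $I$ and $e^\tau I$. The affected coordinate changes from $v^\top a+\zeta$ to $\zeta$, where $|v|\le1$.

Draw $(\Gamma,w)$ from the prior of Proposition 1 with $p_0=jq$. This is allowed because $j+L\le\tau$. Define a linear map $g$ as follows. It turns the $L$ blocks inserted before $x_j$ into the chain (4), with $a$ as its initial block. It adds the inner product of $w$ with this chain to the affected coordinate. It leaves all other coordinates unchanged.

The map $g$ is block lower triangular with identity diagonal blocks, and $\|g\|\le e^{24\tau}$. By (S7), replacing $F$ by $Fg$ changes the expected total variation by at most $e^{-\tau}$.

Now fix $F$. Before and after the step, $gx^+$ contains a record of (4) with parameter $\theta+v$ and $\theta$, respectively. Its other coordinates are generated from $a$ by a kernel that involves neither $\theta$ nor $v$. The message is therefore a private function of records from (4), with a kernel that does not depend on $\theta$. Corollary S1 completes the step. ∎

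**The hard instance.** Start with two blocks of size $q$. The first is standard Gaussian $z_0$. The second has first coordinate $y=v^\top z_0+\zeta$, and its other coordinates are independent standard Gaussians. Let $v$ be uniform on $\{0,\mathbf e_1\}$.

Apply independent masks $F_R,F_{R-1},\dots,F_1$ in this order, with parameters $\tau_R,\dots,\tau_1$. The result is $\tau_0$-admissible and has dimension at most $p-d$.

The coordinate $y$ lies in the last block. Masking therefore adds a linear function of other coordinates to it, and does not feed it into any other coordinate. The result is a regression record. Pad its design with independent standard Gaussians and apply (S5).

The resulting SIR model satisfies $e^{-\tau_0}I\preceq\Sigma\preceq e^{\tau_0}I$, so it belongs to the class. Once the masks are revealed, (S6) applies.

**Eliminating the rounds.** Let $P_{R+1}$ be the true law of a record. For $1\le i\le R$, let $P_i$ be the law obtained when the input to mask $i$ is replaced by a standard Gaussian vector. Let $P_0$ be the law obtained when the output of mask 1 is so replaced. For $i\le R$, the law $P_i$ depends only on $F_1,\dots,F_i$.

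For an assignment $\mathbf a=(a_1,\dots,a_K)$, let $\mathcal T_i(\mathbf a)$ be the law of the first $i$ rounds when client $k$ samples from $P_{a_k}$. Define

$$
\Delta_i=\max_{\mathbf a\in\{i,\dots,R+1\}^K}E\,\mathrm{TV}\{\mathcal T_i(\mathbf a),\mathcal T_i(i,\dots,i)\},
$$

where the expectation is over the masks and $v$. Then $\Delta_0=0$. We claim that

$$
\Delta_i\le K(\Delta_*+4\Delta_{i-1}). \tag{S8}
$$

Change the entries of $\mathbf a$ to $i$ one at a time, and consider the change at client $k$. We use the product property of communication protocols. Given the earlier rounds, the clients' next messages are independent. The conditional kernel of each client depends on its own sampling law and not on those of the others.

The other messages of round $i$ are thus drawn from the same kernels before and after the change. It suffices to compare the laws of the pair consisting of the first $i-1$ rounds and client $k$'s next message.

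In both laws of this pair, change the sampling law of every other client to $P_{i-1}$. Client $k$'s conditional kernel is unaffected. By the triangle inequality, each of the two laws changes by at most $2\Delta_{i-1}$ in expectation.

After this replacement, the pair is an $(\varepsilon,\delta)$-differentially private function of client $k$'s records. Its kernel depends only on $F_1,\dots,F_{i-1}$, and these outer masks can be absorbed into the kernel. The input to mask $i$ is admissible, and its law is independent of $F_i$. Lemma S2 bounds the remaining distance by $\Delta_*$. This proves (S8).

Since $\gamma\ge R+4$, we obtain

$$
\Delta_R\le(5K)^R\Delta_*\le C\,5^Rp^{-R-3}\le1/32
$$

for $C_R$ large. Under $P_R$, the transcript and the masks are independent of $v$. Hence $E|\widehat v-v|^2\ge1/4-4\Delta_R\ge1/8$, and (S6) completes the proof. ∎

### S6. Proof of Theorem 5

After a linear transformation, assume $\Omega_k=I$. Privacy bounds the total variation between neighbouring output laws by

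$$
\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le0.6\,\varepsilon.
$$

Two standard Gaussians with means $2\varepsilon$ apart have total variation at least $0.68\,\varepsilon$. Therefore $f_k$ has Euclidean sensitivity at most $2\varepsilon$. Its range has diameter at most $2n_k$, and after a shift we may assume $|f_k|\le2n_k$.

Use the construction of Section S4, but draw $v$ uniformly from a $1/2$-separated subset of the unit ball with at least $2^{p_0}$ points. Put $\bar f_k(\theta)=E_\theta f_k$.

Consider the auxiliary message $T'=f_k/(2n_k)+N(0,I)$. By data processing and convexity of the chi-squared divergence, any finite-valued function of $T'$ satisfies

$$
\sum_t\frac{Q(t\mid D)^2}{Q(t\mid D')}\le e\qquad\text{for all }D,D'.
$$

Jensen's and Markov's inequalities show that $T'$ has leakage $(\tau+1,e^{-\tau})$. Since $n_k\le cp^2/\ell^5$, Proposition 1 applies with $n=\max(n_k,4p)$. The laws $Q'_\theta$ of $T'$ thus satisfy $E_\Pi\mathrm{TV}(Q'_\theta,Q'_{\theta+v})\le Ce^{-\tau}$.

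Every projection of $T'$ on a unit vector has second moment at most 2. By Cauchy–Schwarz,

$$
|\bar f_k(\theta+v)-\bar f_k(\theta)|^2\le32n_k^2\,\mathrm{TV}(Q'_\theta,Q'_{\theta+v}).
$$

Consequently, $\sum_kE|\bar f_k(\theta+v)-\bar f_k(\theta)|^2\le1$.

The Efron–Stein inequality bounds the total variance of $f_k$ by $2n_k\varepsilon^2$. Compare the actual transcript with independent $N\{\bar f_k(\theta),I\}$ messages, whose law does not involve $v$. Convexity of the Kullback–Leibler divergence gives

$$
I(v;\text{transcript}\mid\theta)\le\tfrac12\sum_kE|f_k-\bar f_k(\theta)|^2\le N\varepsilon^2+1.
$$

If $N\varepsilon^2\le cp$, Fano's inequality shows that $|\widehat v-v|\ge1/4$ with probability at least $1/2$. Apply (S6). ∎

### S7. Proof of Theorem 1

**Privacy.** If $J_k\ge1$, then $n_k\ge m$. Sampling $m$ of $n_k$ records without replacement turns privacy level $\varepsilon_0$ into $\log\{1+(m/n_k)(e^{\varepsilon_0}-1)\}$, and does not increase $\delta_0$ (Balle, Barthe and Gaboardi, 2018). Each call is therefore $(m/n_k,\delta_0)$-differentially private.

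By advanced composition (Dwork and Roth, 2014, Theorem 3.20), the $dJ_k\le N^2$ calls have privacy parameters at most

$$
\{2dJ_k\log(2/\delta)\}^{1/2}\frac m{n_k}+2dJ_k\frac{m^2}{n_k^2}\le\varepsilon,\qquad dJ_k\delta_0+\frac\delta2\le\delta.
$$

**Accuracy.** Leverages, residuals and the loss are invariant under invertible linear maps of $X$. The output law in Lemma 1 is equivariant. We may therefore carry out the analysis with $A=I$.

For one call, let $\mathcal E$ be the event that $\|\mathbf X^\top\mathbf X/m-I\|\le1/2$, that $\max_i|X_i|^2\le C_2p/2$, and that all residuals are at most $R_0$ in absolute value. On this event, the hypotheses of Lemma 1 hold.

We claim that $P(\mathcal E^c)\le(Np)^{-4}$. The first two requirements follow from sub-Gaussian concentration and $p\ge\ell$. When they hold, every leave-one-out Gram matrix is at least $mI/4$. The leave-one-out estimate then satisfies $|\widehat\beta_{(-i)}|\le2$, because the responses are bounded by one. Residual $i$ is at most $1+|X_i^\top\widehat\beta_{(-i)}|$ in absolute value. Since $\widehat\beta_{(-i)}$ is independent of $X_i$, a sub-Gaussian tail bound proves the claim.

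Replace the output of each call by zero outside $\mathcal E$. There are at most $N^2$ calls, so this alters the estimator with probability at most $N^{-2}$.

The modified output $\omega$ for response $\psi_j$ satisfies

$$
E|\omega-\beta_j|^2\le4E\Big|\frac1m\sum_iX_i\{\psi_j(Y_i)-X_i^\top\beta_j\}\Big|^2+\frac{2s_0^2p}m+P(\mathcal E^c)\le\frac{Cp}m,
$$

because $|\beta_j|\le1$ and $s_0^2\le C$. The symmetry $V\mapsto-V$ preserves $\mathcal E$, so the $V$-block of $\omega$ has mean zero.

Given the client's data, the mean of $\omega$ is a U-statistic of order $m$. Its total variance is at most $m/n_k$ times that of its kernel (Hoeffding, 1948). The client's average therefore has total variance at most

$$
\frac{Cp}{n_k}+\frac{Cp}{mJ_k}\le\frac{Cp}{n_k}+\frac{Cp^2\ell^3}{n_k^2\varepsilon^2}\le\frac{C\ell^3p}{\nu_k}.
$$

The server's average thus has total variance at most $\mathcal V=C\ell^3p/\sum_{k:J_k\ge1}\nu_k$.

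Write its two blocks as $\widetilde\beta_U$ and $\widetilde\beta_V$. We have $E\widetilde\beta_V=0$. For $C_1$ large, we also have $\|E\widetilde\beta_U-\Psi\|\le\sigma_{\min}(\Psi)/4$. By Chebyshev's inequality, $\sigma_{\min}(\widetilde\beta_U)\ge\sigma_{\min}(\Psi)/2$ except with probability $C\mathcal V$.

On that event, $\mathcal L\le\|\widetilde\beta_V\widetilde\beta_U^{-1}\|_F^2\le C\|\widetilde\beta_V\|_F^2$. Since $\mathcal L\le d$ always, $E\mathcal L\le C\mathcal V+dN^{-2}\le C\mathcal V$. Finally, $J_k\ge1$ whenever $n_k\ge Cp\ell^{5/2}/\varepsilon$. ∎

### S8. Proof of Theorem 2

Randomized response is $(\varepsilon,0)$-differentially private, however its input bit is computed.

Use a grid of mesh $\{a/(\kappa pd)\}^{1/2}$, with entries clipped at $(2d\kappa/a)^{1/2}$. A grid point is described by $b\le Cp\log(p\kappa/a)$ bits.

Let $\widehat P$ be a client's Gaussian law before rounding. Let $P^*$ be the same law formed from $(\beta,\Sigma)$. To compare them, take $A=I$ and put $n=\lceil p^2/a^3\rceil$.

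We have $E\|\widehat\Sigma-I\|_F^2\le Cp^2/n$. The event $\|\widehat\Sigma-I\|\le1/2$ therefore fails with probability at most $Cp^2/n$. On this event,

$$
\mathrm{KL}(\widehat P\,\|\,P^*)\le\frac p{2a}\|\widehat\beta-\beta\|_F^2+C\|\widehat\Sigma-I\|_F^2.
$$

As in Section S7, the expectation of the right side on this event is at most $Cp^2/(na)\le Ca^2$. Pinsker's inequality gives $E\,\mathrm{TV}(\widehat P,P^*)\le Ca$.

Correlated sampling (Holenstein, 2007) assigns to every law on a finite set a draw from that law, as a function of the seed. Two such draws disagree with probability at most twice the total variation between their laws. Let $\omega^*$ be the draw assigned to the rounded version of $P^*$.

By Markov's inequality, outside a set of seeds of probability $Ca$, each client obtains $\omega^*$ with probability at least $3/4$. Given such a seed, the votes are independent, and each is correct with probability at least $1/2+c\varepsilon$. With $C\varepsilon^{-2}\log(b/a)$ votes per bit, the server recovers $\omega^*$ except with probability $a$.

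A draw from $P^*$ has expected squared error $ad$ in the norm $\|\Sigma^{1/2}\cdot\|_F$. It is clipped with probability at most $a$, and otherwise rounding moves it by at most $\sqrt a$ in that norm. Since $\Psi$ is invertible and $\mathcal L\le d$, the loss is at most a constant times the squared error in this norm. Hence $E\mathcal L\le Ca$. ∎
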